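# Optimal Orders for False Selections and Exact Support Recovery in Block Multiple Measurement Vectors Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The block multiple measurement vectors (BMMV) algorithm recovers the support of a block $K$-joint sparse matrix $X$ from $Y=\Psi X+V$ if $\delta_{K+1}<1/\sqrt{K+1}$ and the nonzero blocks are large enough. We determine how far this can be improved by any identification rule that applies $\Psi^{\mathrm T}$ only to the data and to the blocks already selected. Suppose that $\delta_{K+1}\le\delta$, where $K^{-1/2}\le\delta\le\delta_0$ and $\delta_0$ is a small absolute constant. Suppose also that $\|V\|_F\le\varepsilon$ and that every nonzero block has norm above $2\varepsilon/\sqrt{1-\delta}$. In the worst case, the best deterministic rule makes $\Theta(K\delta^2)$ false selections, and the best randomized rule makes $\Theta(K\delta^4)$ in expectation. The best guaranteed probability of exact recovery is $\exp(-\Theta(K\delta^4))$. The threshold for exact recovery by such rules therefore has order exactly $K^{-1/4}$. All constants are absolute.

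**Keywords:** Support Recovery, Block Multiple Measurement Vectors Algorithm, Block Restricted Isometry Property, Randomized Selection, Lower Bound

## 1. Introduction

In compressed sensing, a sparse signal is reconstructed from few linear measurements. When several signals share a support made of blocks, the model is

$$Y=\Psi X+V,\qquad \Psi\in\mathbb R^{M\times N},\quad X\in\mathbb R^{N\times H},\quad \|V\|_F\le\varepsilon. \tag{1}$$

Here $\Psi$ has column blocks $\Psi[1],\dots,\Psi[P]$ of length $d$, and $X$ has matching row blocks $X[i]$. We call $X$ block $K$-joint sparse if $\Omega=\{i:X[i]\ne0\}$ has at most $K$ elements. The block restricted isometry constant $\delta_k$ [2] is the least number such that

$$(1-\delta_k)\|u\|_2^2\le\|\Psi u\|_2^2\le(1+\delta_k)\|u\|_2^2$$

for all vectors $u$ with at most $k$ nonzero blocks.

Let $\mathcal P^\perp[\Gamma]$ be the projector onto the orthogonal complement of the columns of the blocks indexed by $\Gamma$. We study the following scheme.

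> **Algorithm 1** (Pursuit with a general identification rule)
>
> Initialize $\Gamma=\emptyset$ and $R=Y$. While $\|R\|_F>\varepsilon$:
>
> - (Identify) Choose an index $j\notin\Gamma$.
> - (Augment) Replace $\Gamma$ by $\Gamma\cup\{j\}$.
> - (Estimate and update) Set $R=\mathcal P^\perp[\Gamma]Y$.
>
> Output $\Gamma$.

Write $F=|\Gamma\setminus\Omega|$ for the final number of *false selections*. *Exact recovery* means that the output is $\Omega$, so that exactly $|\Omega|$ iterations are performed.

The BMMV algorithm [3] chooses the index that maximizes $\|\Psi[j]^{\mathrm T}R\|_F$. Without noise, its sharp recovery condition is $\delta_{K+1}<1/\sqrt{K+1}$ [4]. Pan and Zhang [1] proved exact recovery in (1) under

$$\delta_{K+1}<\frac1{\sqrt{K+1}},\qquad \min_{i\in\Omega}\|X[i]\|_F>\frac{2\varepsilon}{1-\sqrt{K+1}\,\delta_{K+1}}. \tag{2}$$

This extends results for orthogonal matching pursuit (OMP) [5] and block OMP [6]. For $H=1$, the second condition was weakened in [7].

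The order $K^{-1/2}$ limits both OMP [8] and orthogonal least squares [9]. A rank aware rule reaches order $\sqrt{r/K}$ for signals of rank $r$ with rows in general position [10], which is again $K^{-1/2}$ for rank one. Under a small constant isometry bound, OMP succeeds if $O(K)$ false selections are allowed [11] [12].

Pan and Zhang close by noting that one wrong index ruins exact recovery, and they ask for a better algorithm. We determine how much any redesign of the identification step can achieve with the kind of information that BMMV uses.

Call a rule **admissible** if it uses only:

- the parameters $K,\delta,\varepsilon$, where $\delta$ is an upper bound on $\delta_{K+1}$;
- the matrices $Y$, $\Psi^{\mathrm T}Y$ and all $\Psi[j]^{\mathrm T}\Psi[j]$;
- the matrices $\Psi[i]$ and $\Psi^{\mathrm T}\Psi[i]$ for indices $i$ already selected.

Computation, memory and private randomness are unrestricted. The class contains BMMV with any norm or weights, block orthogonal least squares, the rank aware rule of [10] and the randomized rule of [13]. Some restriction is needed, since a rule with free access to $\Psi$ could first find $\Omega$ by another method [2] [14].

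Specifically, let $K^{-1/2}\le\delta\le\delta_0$, and consider all block $K$-joint sparse instances of (1) with

$$\delta_{K+1}\le\delta,\qquad \min_{i\in\Omega}\|X[i]\|_F>\frac{2\varepsilon}{\sqrt{1-\delta}}. \tag{3}$$

We prove that the best worst-case guarantees of admissible rules are as follows.

| Quantity | Optimal value |
|---|---|
| $F$, deterministic rules | $\Theta(K\delta^2)$ |
| $\mathbb EF$, randomized rules | $\Theta(K\delta^4)$ |
| Probability of exact recovery | $\exp(-\Theta(K\delta^4))$ |

The instance is fixed, and probability refers only to the rule's own coins. There are no logarithmic factors, and the constants do not depend on $P$, $d$, $H$ or the dynamic range of $X$. We know of no published result of this kind, even for $d=H=1$.

## 2. Preliminaries

### 2.1. Notation

For a matrix $u$ with row blocks $u_i=u[i]$, write $|u_i|=\|u_i\|_F$, $\|u\|=\|u\|_F$ and $\hat u_i=u_i/|u_i|$. The matrix $u_S$ keeps the blocks in $S$ and sets the others to zero. Inner products are Frobenius inner products.

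Let $L\ge4\cdot10^6$ be a sufficiently large absolute constant, and put

$$\theta=14\delta,\qquad \delta_0=\frac1{14L}.$$

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$ *that does not depend on* $L$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Given the selected set $\Gamma$, define

$$T=\Omega\setminus\Gamma,\qquad x=X_T,\qquad c=\Psi^{\mathrm T}R,\qquad A=\Psi^{\mathrm T}\mathcal P^\perp[\Gamma]\Psi-I,\qquad A^0=\Psi^{\mathrm T}\Psi-I.$$

The blocks of $A$ are denoted by $A_{jl}$. The matrix $c$ vanishes on $\Gamma$, and

$$c=x+Ax+\Psi^{\mathrm T}\mathcal P^\perp[\Gamma]V. \tag{4}$$

The *proxy* $w$ is obtained by keeping the $K$ largest blocks of $c$ and then deleting those of norm at most $3\varepsilon/2$. The residual is called *large* if $\theta\|R\|>\varepsilon/10$.

### 2.2. Some Useful Lemmas

The first two lemmas are standard; compare [14, Corollary 3.4] and [1, Lemma 3].

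**Lemma 1.** *For every positive integer $m$, $\delta_{mK}\le2m\,\delta_{K+1}$.*

**Proof.** Split a block $mK$-sparse vector $u$ into $2m$ disjoint pieces $u^s$, each with at most $\lfloor(K+1)/2\rfloor$ blocks. Then $|\langle u^s,A^0u^t\rangle|\le\delta_{K+1}\|u^s\|\|u^t\|$. Sum over $s,t$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *If $S\cap\Gamma=\emptyset$ and $\delta_{|S\cup\Gamma|}\le t\le1/2$, then the principal submatrices on $S$ satisfy*

$$\|A_{SS}\|_{\rm op}\le t,\qquad \|(A-A^0)_{SS}\|_{\rm op}\le2t^2.$$

**Proof.** For any $u$, we have $\mathcal P^\perp[\Gamma]\Psi[S]u=\Psi[S]u-\Psi[\Gamma]z$ for some $z$. Its squared norm is therefore at least $(1-t)\|u\|^2$. It is also at most $\|\Psi[S]u\|^2\le(1+t)\|u\|^2$, which proves the first bound. Next,

$$(A^0-A)_{SS}=\Psi[S]^{\mathrm T}\Psi[\Gamma]\big(\Psi[\Gamma]^{\mathrm T}\Psi[\Gamma]\big)^{-1}\Psi[\Gamma]^{\mathrm T}\Psi[S]$$

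has norm at most $t^2/(1-t)$. ∎

Under (3) with $\delta\le\delta_0$, Lemma 2 applies with $t=\theta\le1/L$ whenever $|\Gamma|\le5K$ and $|S|\le2K$.

**Lemma 3.** *Assume (1), (3), $0<\delta\le\delta_0$ and $|\Gamma|\le5K$.*

*(i) If the residual is large, then $\|R\|/2\le\|x\|\le2\|R\|$ and $\|w-x\|\lesssim\theta\|x\|$.*

*(ii) If $j\notin\Omega$ and $w_j\ne0$, then $\langle\hat w_j,(Ax)_j\rangle\ge\frac3{10}|w_j|$.*

*(iii) If the residual is not large and $\|R\|>\varepsilon$, then the BMMV rule selects an index in $T$.*

**Proof.** By Lemma 2,

$$\sqrt{1-\theta}\,\|x\|-\varepsilon\le\|R\|\le\sqrt{1+\theta}\,\|x\|+\varepsilon. \tag{5}$$

If $S\supseteq T$ is disjoint from $\Gamma$ and $|S|\le2K$, then (4) gives

$$\|c_S-x\|\le\theta\|x\|+1.01\varepsilon. \tag{6}$$

(i) Since $\varepsilon<10\theta\|R\|$, (5) gives the first claim, and hence $\varepsilon\le20\theta\|x\|$. Let $\tilde w$ consist of the $K$ largest blocks of $c$, and take $S=T\cup\operatorname{supp}\tilde w$. Then $\|\tilde w-c_S\|\le\|x-c_S\|$, so $\|\tilde w-x\|\lesssim\theta\|x\|$.

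A block deleted from $\tilde w$ has either $x_i=0$ or $|\tilde w_i-x_i|\ge|x_i|/4$, because nonzero blocks of $x$ have norm at least $2\varepsilon$. Thus $\|w-x\|\le4\|\tilde w-x\|$.

(ii) In (4) we have $c_j=w_j$ and $x_j=0$. The noise block has norm at most $1.01\varepsilon\le0.7|w_j|$.

(iii) Here $\varepsilon>0$, and (5) gives $T\ne\emptyset$ and $\theta\|x\|\le0.12\varepsilon$. By (6), $c_i\neq0$ for $i\in T$. For $j\notin\Omega\cup\Gamma$, (6) also gives $|c_i|-|c_j|\ge2\varepsilon-1.13\sqrt2\,\varepsilon>0$. ∎

## 3. Main Results

We first describe the rule that attains the upper bounds. It selects blocks at random and uses them as a sample to estimate the interference $Ax$ in (4). When interference explains a substantial part of a block's correlation, the selection rate of that block is reduced.

The estimate is a Horvitz–Thompson sum [15] with truncated weights, as in [16]. Stage II below is a form of stagewise thresholding [17].

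> **Algorithm 2** (Identification rule)
>
> Selected indices are passed one at a time to Algorithm 1. Everything halts as soon as $\|R\|\le\varepsilon$.
>
> **Stage I.** Set $\lambda=\|Y\|$ and $q_j=\infty$ for all $j$. While the residual is large and $|\Gamma|<2K$, perform the following *round*, with $w$ and $A$ frozen at its start.
>
> 1. Put $a_j=|w_j|/\lambda$. Let $p_j$ be $q_j$ clipped to the interval $[p_j^-,p_j^+]$, where
> $$p_j^-=a_j^2\min\{a_j^2,L^2\theta^2\},\qquad p_j^+=a_j^2\min\{a_j^2,1\}.$$
> 2. Draw each $j$ independently with probability $1-e^{-p_j}$. Select all indices in the drawn set $D$.
> 3. For $w_l\ne0$, put $\sigma_l=p_l/a_l^2$ and $v_l^b=\min\{1,\sigma_l\lambda^2/b^2\}\,w_l$. Put $v^b_l=0$ otherwise. Call $j$ *tested* if $a_j>L\theta$. For tested $j$, let $b_j$ be the least number $2^k\theta\lambda$, $k=0,1,\dots$, that is at least $\sqrt L\,\theta\lambda/a_j$. *Flag* $j$ if
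> $$Z_j:=\sum_{l\in D}\frac{\langle\hat w_j,A_{jl}v_l^{b_j}\rangle}{1-e^{-p_l}}\ \ge\ \frac3{20}|w_j|.$$
> 4. Set $q_j=p_j/100$ if $j$ is flagged, and $q_j=100p_j$ otherwise. Halve $\lambda$.
>
> **Stage II.** Set $\lambda=\|R\|$. While the residual is large, compute $w$, select all $j$ with $|w_j|\ge\lambda$, and halve $\lambda$.
>
> **Stage III.** Use the BMMV rule.

This rule is admissible, because $A_{jl}$ is used only after $l$ has been selected.

For the analysis we also consider a *censored run* of Stage I. In it, indices outside $\Omega$ are never drawn, and all other instructions are unchanged. The next lemma is the main estimate.

**Lemma 4.** *Assume (1), (3) and $0<\delta\le\delta_0$. Let $W_r=\sum_{j\notin\Omega}p_j$ in round $r$ of Stage I. In both the actual and the censored run, the number of rounds is almost surely finite, and*

$$\mathbb E\sum_rW_r\lesssim L^4K\theta^4.$$

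**Proof.** Number the rounds from $0$, so that $\lambda_r=2^{-r}\|Y\|$. We treat a round interrupted by the stopping criterion as completed. This creates no further round, since the residual is then not large.

We usually omit $r$, and a prime refers to the next round. Probabilities within a round are conditional on the past. Fix $n$, and let $[\![h]\!]$ be the expected sum of a quantity $h$ over the executed rounds $r\le n$. These expectations are finite, since there are finitely many histories up to round $n$.

Put $\nu=\|x\|^2/\lambda^2$. By Lemma 3, $\nu_0\le4$ and $\sum_ja_j^2\lesssim\nu$. We use three classes of indices.

*Regular indices.* An index $j\in T\cup\operatorname{supp}w$ is *regular* if

$$|w_j-x_j|+|(Ax)_j|\le|w_j|/20,$$

and *irregular* otherwise. A regular index lies in $T$ and satisfies $\frac{19}{20}|w_j|\le|X_j|\le\frac{21}{20}|w_j|$. Lemmas 2 and 3 give

$$\sum_{j\text{ irregular}}\big(|w_j|^2+|x_j|^2\big)\lesssim\theta^2\lambda^2\nu. \tag{7}$$

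*Delayed indices.* An index is *delayed* if $p_j<p_j^+$. In that case $p_j\ge q_j$ and $L^2\theta^2\le\sigma_j<a_j^2$. Define $\Phi_j=a_j^4/p_j=a_j^2/\sigma_j$ for delayed $j$, and $\Phi_j=0$ otherwise. Let $\Phi=\sum_j\Phi_j$. Then

$$1\le\Phi_j\le a_j^2/\theta^2\qquad\text{for delayed }j. \tag{8}$$

*Ripe indices.* A regular index is *ripe* if it is not delayed and $a_j\ge1$. Then $p_j=a_j^2\ge1$, so it is drawn with probability above $1/2$. Each index is drawn at most once, and therefore

$$[\![\text{number of ripe indices}]\!]\le2K. \tag{9}$$

**Step 1: Accuracy of the test.** Let $\tilde v^b=v^b$ in the actual run and $\tilde v^b=v^b_\Omega$ in the censored run. Then $\mathbb EZ_j=\langle\hat w_j,(A\tilde v^{b_j})_j\rangle$. Call a tested index $j$

- *biased* if $|(A(x-\tilde v^{b_j}))_j|>|w_j|/20$;
- *unlucky* if $|Z_j-\mathbb EZ_j|\ge|w_j|/20$.

Being biased is determined before the draw. Suppose that a tested index is neither biased nor unlucky. If it is regular, it is not flagged. If it lies outside $\Omega$, it is flagged, by Lemma 3(ii).

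Let $\pi_j$ be the probability that $j$ is unlucky, and put $\psi(t)=\min\{t,1/t\}$. The variance of $\mathbf 1_{l\in D}/(1-e^{-p_l})$ is at most $1/(e^{p_l}-1)\le1/p_l$. Moreover,

$$\frac{|v_l^b|^2}{p_l}=\frac{\lambda^4}{b^2}\,\psi\!\left(\frac{\sigma_l\lambda^2}{b^2}\right),\qquad \frac{\lambda^4}{b_j^2}\le\frac{|w_j|^2}{L\theta^2}.$$

Chebyshev's inequality gives

$$\pi_j\le\frac{400}{L\theta^2}\sum_{l\in\operatorname{supp}w}\langle\hat w_j,A_{jl}\hat w_l\rangle^2\,\psi\!\left(\frac{\sigma_l\lambda^2}{b_j^2}\right)\le\frac{400}L\le10^{-4}. \tag{10}$$

The second inequality uses the symmetry of $A$ and $\sum_{l\in\operatorname{supp}w}|A_{lj}\hat w_j|^2\le\theta^2$.

**Step 2: The remaining energy.** We have $\nu'=4\sum_{i\in T\setminus D}|X_i|^2/\lambda^2$. For each $i$, the rounds with $|X_i|\le L\lambda$ contribute $\lesssim L^2$ in total. Irregular indices contribute $\lesssim\theta^2\nu$ per round, by (7).

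A regular index with $|X_i|>L\lambda$ has $a_i>L/2$. It escapes the draw with probability $e^{-p_i}\le1/p_i$, so its expected contribution is $\lesssim a_i^2/p_i$. This is $\lesssim a_i^2/L^2$ if $i$ is not delayed, and it equals $\Phi_i/a_i^2\lesssim\Phi_i/L^2$ if $i$ is delayed.

Since $\theta\le1/L$, we obtain $[\![\nu]\!]\lesssim L^2K+([\![\nu]\!]+[\![\Phi]\!])/L^2$. For large $L$, this yields

$$[\![\nu]\!]\lesssim L^2K+[\![\Phi]\!]/L^2. \tag{11}$$

**Step 3: Splitting the bias.** We separate a part of the bias that is the same in every round. Put

$$\mathcal B=\{2^k\theta\|Y\|:k\in\mathbb Z\},\qquad \mathcal B_r=\{b\in\mathcal B:\theta\lambda_r\le b\le2\lambda_r/\sqrt L\}.$$

Every $b_j$ used in round $r$ belongs to $\mathcal B_r$. The map $\varphi_b(z)=z\min\{1,|z|^2/b^2\}$ is 3-Lipschitz, and we apply it blockwise. Define the nonrandom matrices

$$u^b=X-\varphi_b(X),\qquad f^b=A^0u^b.$$

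We have $|u_i^b|\le|X_i|$, and $u_i^b=0$ when $|X_i|\ge b$. Hence

$$\|u^b\|^2\le Kb^2,\qquad \sum_{b\in\mathcal B}\|u^b\|^2/b^2\lesssim K. \tag{12}$$

On $\operatorname{supp}w$ we have $A(x-\tilde v^b)=f^b+e^b$, where $e^b$ is the restriction to $\operatorname{supp}w$ of

$$-A^0u^b_\Gamma+(A-A^0)u^b_T+A\big(\varphi_b(x)-\tilde v^b\big).$$

Since $\varphi_b(x)$ vanishes outside $\Omega$, we have $\|\varphi_b(x)-\tilde v^b\|\le\|\varphi_b(x)-v^b\|$. Lemmas 2 and 3 therefore give

$$\|e^b\|\lesssim\theta\big(\|u^b_\Gamma\|+\theta\|x\|+\|\varphi_b(w)-v^b\|\big).$$

For $b\in\mathcal B_r$ we have $b\le\lambda$. Thus $v_l^b=\varphi_b(w_l)$ unless $l$ is delayed and $b^2>\sigma_l\lambda^2$. In that case the difference has norm at most $|w_l|$, and the sum of $|w_l|^2/b^2$ over these $b$ is $\lesssim\Phi_l$. Consequently,

$$\Delta:=\frac1{\theta^2}\sum_{b\in\mathcal B_r}\frac{\|e^b\|^2}{b^2}\lesssim\nu+\Phi+\Xi,\qquad \Xi:=\sum_{b\in\mathcal B_r}\frac{\|u^b_\Gamma\|^2}{b^2}.$$

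To bound $\Xi$, suppose that $l\in\Omega$ is drawn in round $s$. A number $b$ belongs to $\mathcal B_r$ for at most $\min\{\lambda_s/b,2/\theta\}$ rounds $r>s$, and for none if $b\ge\lambda_s$. The total later contribution of $l$ to $\Xi$ is therefore

$$\lesssim\min\{\lambda_s/|X_l|,\,1/\theta\}\,\mathbf 1_{|X_l|<\lambda_s}.$$

The probability of this draw is at most $a_l^2\le2(|X_l|^2+|w_l-x_l|^2)/\lambda_s^2$. It follows that

$$[\![\Xi]\!]\lesssim\sum_{l\in\Omega}\ \sum_{s:\lambda_s>|X_l|}\frac{|X_l|}{\lambda_s}+\theta[\![\nu]\!]\lesssim K+[\![\nu]\!].$$

Hence

$$[\![\Delta]\!]\lesssim K+[\![\nu]\!]+[\![\Phi]\!]. \tag{13}$$

**Step 4: Biased indices.** We claim that

$$\Big[\!\!\Big[\sum_{j\text{ biased}}a_j^2/\theta^2\Big]\!\!\Big]\lesssim K+[\![\Delta]\!]/L, \tag{14}$$

$$\Big[\!\!\Big[\sum_{j\text{ biased}}p_j\Big]\!\!\Big]\lesssim L\theta^4\big(K+[\![\Delta]\!]\big). \tag{15}$$

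A biased index satisfies $|w_j|\le40|f_j^{b_j}|$ or $|w_j|\le40|e_j^{b_j}|$. Also, $\|f^b_S\|\le\theta\|u^b\|$ whenever $|S|\le K$. In one round, therefore,

$$\sum_{j\text{ biased}}\frac{a_j^2}{\theta^2}\lesssim\sum_{b\in\mathcal B_r}\left(\frac{\|u^b\|^2}{\lambda_r^2}+\frac{\|e^b\|^2}{\theta^2\lambda_r^2}\right).$$

For the first term, use $\sum_{r:\lambda_r\ge b}\lambda_r^{-2}\lesssim b^{-2}$ and (12). For the second, use $\lambda_r^{-2}\le4/(Lb^2)$. This proves (14).

For (15), the bound $b_j\le\max\{\theta\lambda,2\sqrt L\,\theta\lambda/a_j\}$ gives

$$p_j\le4L\theta^2|w_j|^2/b_j^2. \tag{16}$$

The indices with $|w_j|\le40|e_j^{b_j}|$ thus contribute $\lesssim L\theta^4\Delta$ per round.

For the other indices, fix $b$ and $j$. Consider all rounds in which $j$ is tested, $b_j=b$ and $|w_j|\le40|f_j^b|$. At most one of them has $b=\theta\lambda_r$. In the others, the minimality of $b_j$ gives

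$$\sqrt L\,\theta\lambda_r^2/b\le|w_j|<2\sqrt L\,\theta\lambda_r^2/b.$$

These bounds decrease geometrically in $r$. The sum of $|w_j|^2$ over *all* the rounds considered is therefore $\lesssim|f_j^b|^2$.

If such a round exists, then $|f_j^b|>L\theta\lambda_r/40\ge\theta b$. Fewer than $K$ indices satisfy $|f_j^b|>\theta b$, since $\|f_S^b\|^2\le\theta^2Kb^2$ for $|S|=K$. The sum of $|f_j^b|^2$ over them is thus at most $\theta^2\|u^b\|^2$. By (16) and (12), their total contribution is

$$\lesssim L\theta^4\sum_{b\in\mathcal B}\|u^b\|^2/b^2\lesssim L\theta^4K.$$

This proves (15).

**Step 5: Unlucky regular indices.** Let $J$ be the set of tested regular indices with $a_i<1$, and let $\Pi=\sum_{i\in J}\pi_i$. By (10),

$$\Pi\lesssim\frac1{L\theta^2}\sum_{l\in\operatorname{supp}w}\ \sum_{i\in J}|A_{il}\hat w_l|^2\,\psi_{il},\qquad \psi_{il}:=\psi\!\left(\frac{\sigma_l\lambda^2}{b_i^2}\right)\le\min\Big\{1,\frac{a_l^2}{\theta^2}\Big\}.$$

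For each $l$ we have $\sum_{i\in J}|A_{il}\hat w_l|^2\le\theta^2$. By (7)–(9), the indices $l$ that are irregular, delayed or ripe contribute $\lesssim([\![\nu]\!]+[\![\Phi]\!]+K)/L$ to $[\![\Pi]\!]$.

Every remaining $l$ is regular and has $\sigma_l=a_l^2$. Write $A_{il}\hat w_l=A^0_{il}\hat X_l+\rho_{il}$. By Lemma 2,

$$\sum_{i\in J}|\rho_{il}|^2\lesssim\theta^2\left(\frac{|w_l-x_l|^2}{|w_l|^2}+\theta^2\right).$$

Using $\psi_{il}\le a_l^2/\theta^2$ and Lemma 3(i), the terms $\rho_{il}$ contribute $\lesssim\nu/L$ per round.

For the main terms, $i\in J$ implies $b_i\asymp\sqrt L\,\theta\lambda/a_i$. Hence

$$\psi_{il}\asymp\psi\!\left(\frac{|X_i|^2|X_l|^2}{L\theta^2\lambda_r^4}\right).$$

For fixed $i,l$, the sum of the right side over $r$ is $\lesssim1$. Finally, $\sum_{i,l\in\Omega}|A^0_{il}\hat X_l|^2\le K\theta^2$. We conclude that

$$[\![\Pi]\!]\lesssim\big(K+[\![\nu]\!]+[\![\Phi]\!]\big)/L. \tag{17}$$

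**Step 6: Delayed indices.** No index is delayed in round $0$. We now bound $\Phi'$.

By (7) and (8), the indices that fail to be regular in at least one of the two rounds contribute $\lesssim\nu+\nu'$. An index that is regular in both rounds has

$$(a_l')^2\le4(21/19)^2a_l^2\le5a_l^2.$$

If it is biased, then (8) gives $\Phi_l'\le5a_l^2/\theta^2$.

Suppose that $l$ is regular in both rounds and is not biased. Then $(p_l^+)'\le25p_l^+$ and $\Phi'_l\le25a_l^4/q_l'$. There are two cases.

- If $l$ is not flagged, then $q_l'=100p_l$. An index that was not delayed stays so, and a delayed one has $\Phi_l'\le\Phi_l/4$.
- If $l$ is flagged, then it is unlucky and $\Phi_l'\le2500\,a_l^4/p_l$. The ratio $a_l^4/p_l$ equals $\Phi_l$ if $l$ is delayed, and $p_l$ if $l$ is ripe. Otherwise it equals $1$, and $l\in J$.

A ripe index survives the draw with probability $e^{-p_l}$, and $p_le^{-p_l}\le1$. Also, $2500\pi_l\le1/4$ by (10). The expected contribution of the two cases is therefore at most

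$$\Phi/2+2500\,(\Pi+\text{number of ripe indices}).$$

Sum over the rounds and use (9), (14), (17) and (13), and then (11). This gives

$$[\![\Phi]\!]\lesssim K+[\![\nu]\!]+[\![\Phi]\!]/L\lesssim L^2K+[\![\Phi]\!]/L.$$

The implied constants do not depend on $L$. For a sufficiently large absolute $L$, it follows that

$$[\![\Phi]\!]+[\![\nu]\!]+[\![\Delta]\!]\lesssim L^2K. \tag{18}$$

**Step 7: Indices outside the support.** By (7), $\sum_{j\notin\Omega}a_j^2\lesssim\theta^2\nu$. In particular, $W_0\le\sum_{j\notin\Omega}a_j^4\lesssim\theta^4$. For $j\notin\Omega$ we have

$$p_j'\le q_j'+L^2\theta^2(a_j')^2.$$

There are three cases for $q_j'$.

- If $j$ is not tested, then $q_j'\le100L^2\theta^2a_j^2$.
- If $j$ is biased, then $q_j'\le100p_j$.
- Otherwise $j$ is flagged unless it is unlucky, so $\mathbb Eq_j'\le p_j/100+100\pi_jp_j\le p_j/2$.

Summing and applying (15) and (18), we obtain

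$$[\![W]\!]\lesssim\theta^4+L^2\theta^4[\![\nu]\!]+L\theta^4\big(K+[\![\Delta]\!]\big)\lesssim L^4K\theta^4.$$

Let $n\to\infty$ to obtain the stated bound.

Every executed round has $x\ne0$, so $\nu_r\ge4^r\min_{i\in\Omega}|X_i|^2/\|Y\|^2$. By (18), the number of rounds is almost surely finite. ∎

**Remark 5.** Steps 4 and 5 charge the errors of all rounds to the fixed matrices $f^b$ and $A^0$. Estimating each round separately would charge a block once for every round in which its magnitude is relevant, and would lose a logarithmic factor.

We now state the recovery guarantee.

**Theorem 6.** *There are absolute constants $\delta_0,C>0$ with the following property. Consider (1) with $X$ block $K$-joint sparse, and assume (3) with $0<\delta\le\delta_0$. With the rule of Algorithm 2, the pursuit almost surely stops within $5K$ iterations, and:*

*(a) $\mathbb EF\le CK\delta^4$;*

*(b) exact recovery has probability at least $\exp(-CK\delta^4)$;*

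*(c) if Stage I is omitted, the rule is deterministic and $F\le CK\delta^2$.*

*If moreover $\min_{i\in\Omega}\|X[i]\|_F>2\varepsilon/\sqrt{1-10\delta}$, then the output of either rule contains $\Omega$, even when $F>0$.*

**Proof.** We first analyze Stage II. A round of Stage I adds at most $K$ indices, so Stage II starts with $|\Gamma|<3K$. Define $\nu=\|x\|^2/\lambda^2$ for the rounds of Stage II. Initially $\nu\le4$.

As long as $|\Gamma|\le5K$, Lemma 3 shows that a round makes at most $\|w-x\|^2/\lambda^2\lesssim\theta^2\nu$ false selections. A block with $|X_i|>2\lambda$ that stays unselected has $|w_i-x_i|\ge|X_i|/2$. Therefore

$$\nu'\lesssim\sum_{i:|X_i|\le2\lambda}|X_i|^2/\lambda^2+\theta^2\nu.$$

Summing gives $\sum\nu\lesssim K$. These rounds thus make $\lesssim\theta^2K$ false selections, which is at most $K$ for large $L$. By induction on the rounds, $|\Gamma\cup\Omega|\le5K$ throughout. Stage II terminates by the same argument as at the end of Lemma 4.

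By Lemma 3(iii), Stage III makes no false selection. This proves (c) and the bound on the number of iterations.

For (a), Stage II performs a round only if Stage I ended with $|\Gamma|\ge2K$, that is, after at least $K$ false selections. So $F$ is at most twice the number of false selections in Stage I. Since $1-e^{-p}\le p$, Lemma 4 gives

$$\mathbb EF\le2\,\mathbb E\sum_rW_r\le CK\delta^4.$$

Next, if $T\ne\emptyset$, Lemma 2 gives

$$\|R\|\ge\sqrt{1-\delta_{|\Gamma\cup\Omega|}}\ \min_{i\in\Omega}|X_i|-\varepsilon. \tag{19}$$

When $\Gamma\subseteq\Omega$, the right side exceeds $\varepsilon$ by (3). Thus $F=0$ implies exact recovery. In general $\delta_{|\Gamma\cup\Omega|}\le10\delta$ by Lemma 1, and (19) proves the last assertion of the theorem.

For (b), consider a complete history of Stage I in which no index outside $\Omega$ is drawn. Its probability in the actual run equals its probability in the censored run multiplied by $\exp(-\sum_rW_r)$. Sum over these histories. Jensen's inequality and Lemma 4 give

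$$\Pr(\text{no false draw in Stage I})=\mathbb E_{\rm cens}\exp\Big(-\sum_rW_r\Big)\ge\exp(-CK\delta^4).$$

On this event Stage II is empty, so $F=0$. ∎

No admissible rule improves these orders. The construction takes a direct sum of copies of the example of Mo and Shen [8] and hides the wrong column in each copy. The averaging argument is the easy direction of Yao's principle [18].

**Theorem 7.** *Let $K^{-1/2}\le\delta<1$, $d,H\ge1$ and $\mu>\varepsilon\ge0$. There is a finite family of instances with $\delta_{K+1}\le\delta$, $V=0$ and exactly $K$ nonzero blocks, all of norm $\mu$, such that for every admissible rule:*

*(a) some instance has $\mathbb EF\ge K\delta^4/12$;*

*(b) some instance has $\Pr(F=0)\le\exp(-K\delta^4/12)$;*

*(c) if the rule is deterministic, some instance has $F\ge K\delta^2/4$.*

**Proof.** Put $g=\lceil\delta^{-2}\rceil$ and $m=\lfloor K/g\rfloor$. Then

$$2\le g\le K,\qquad m\ge K\delta^2/4,\qquad g+1\le3\delta^{-2}.$$

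Let

$$G=\begin{pmatrix}I_g&\frac1g\mathbf 1\\0&\sqrt{1-1/g}\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.$$

The columns of $G$ have unit norm, and the eigenvalues of $G^{\mathrm T}G$ are $1$ and $1\pm g^{-1/2}$. The vector $y$ is the sum of the first $g$ columns, and every entry of $G^{\mathrm T}y$ equals $1$.

For permutation matrices $Q_1,\dots,Q_m$, define

$$\Psi=\operatorname{diag}(GQ_1,\dots,GQ_m,I_{K-mg})\otimes I_d.$$

Its isometry constants of all orders are at most $g^{-1/2}\le\delta$. Call the $g+1$ blocks coming from one copy of $G$ a *group*.

Fix $U\in\mathbb R^{d\times H}$ with $\|U\|_F=\mu$. In each group, set $X[j]=0$ for the block that comes from the last column of $G$. Set $X[i]=U$ for all other blocks. Then $Y$, $\Psi^{\mathrm T}Y$ and $\Psi[j]^{\mathrm T}\Psi[j]=I_d$ do not depend on the permutations.

Choose the permutations independently and uniformly. Different groups are orthogonal. Hence everything the rule has seen is a function of its coins and of the permutations of the groups from which it has already selected. Conditionally on these, the other permutations remain independent and uniform. The first selection in each new group is therefore false with conditional probability $1/(g+1)$.

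The pursuit must enter every group, since otherwise $\|R\|\ge\sqrt g\,\mu>\varepsilon$. So the number of false first selections has the binomial distribution with parameters $m$ and $1/(g+1)$.

Its mean is at least $K\delta^4/12$, and it vanishes with probability at most $\exp(-K\delta^4/12)$. Averaging over the permutations gives (a) and (b). It equals $m$ with positive probability, which gives (c). ∎

Taking $\mu>2\varepsilon/\sqrt{1-\delta}$ in Theorem 7, we obtain matching bounds.

**Corollary 8.** *Let $K^{-1/2}\le\delta\le\delta_0$. Over block $K$-joint sparse instances satisfying (1) and (3), the optimal worst-case guarantees of admissible rules are $F=\Theta(K\delta^2)$ for deterministic rules, $\mathbb EF=\Theta(K\delta^4)$ for randomized rules, and exact recovery probability $\exp(-\Theta(K\delta^4))$.*

**Corollary 9.** *Let $K\to\infty$ and $\delta=\delta(K)\in(0,1)$. Under (1) and (3), some admissible rule guarantees exact recovery with probability tending to one if and only if $\delta=o(K^{-1/4})$. A probability bounded away from zero can be guaranteed if and only if $\delta=O(K^{-1/4})$.*

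**Remark 10.** The magnitude condition in (3) is weaker than the one in (2) when $\delta=\delta_{K+1}$. A standard two-point argument shows that it cannot be relaxed.

Take $\Psi=\sqrt{1-\delta}\,I$, $\varepsilon>0$, and nonzero blocks of norm $2\varepsilon/\sqrt{1-\delta}$. Let $X'$ be $X$ with one block deleted. Then $Y=\Psi(X+X')/2$ is consistent with both signals. A decoder that knows only an upper bound on the sparsity cannot recover both supports with probability above $1/2$.

**Remark 11.** The proof of Theorem 6 never uses equality of the block lengths. The theorem therefore holds for blocks of variable length, another case raised in [1].

In Theorem 7, the matrix $U$ may vary from group to group, so $X$ can have rank $\min\{H,md\}$. One may also take the direct sum of $\Psi$ with any matrix satisfying $\delta_{K+1}\le\delta$, so the lower bounds persist when $M\ll N$.

## 4. Conclusions and Future Works

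We have determined, up to absolute constants, how far the guarantee (2) can be improved by an admissible change of the identification step. Deterministic rules cannot pass the order $K^{-1/2}$. Randomized rules reach the order $K^{-1/4}$ and no further, and they do so under the optimal magnitude condition. For $K^{-1/2}\le\delta\le\delta_0$, the single quantity $K\delta^4$ governs both the expected number of false selections and the probability of making none.

Our upper-bound constants are large and $\delta_0$ is small, so Algorithm 2 is not proposed as a practical method. It remains open to find the sharp constant in front of $K\delta^4$. It would also be useful to find a simpler rule of the same order that does not need to know $\delta$.
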